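\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mb}{\mathbf}

\begin{document}
\title{Effective Pilot Lengths for Massive Connectivity and the Value of Knowing the Large-Scale Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Sohrabi and Yu found that, with random pilots, knowing the large-scale fading hardly helps to detect which devices are active. This paper studies how far their scheme can be improved when both the pilots and the receiver may be redesigned. The model has $N$ independently active devices, pilots of length $L$, and i.i.d.\ Rayleigh fading. We prove that each device consumes an explicit \emph{effective pilot length}, which depends only on its own activity probability, signal-to-noise ratio (SNR) and channel estimation target, and that these lengths sum to at most $L$. The bound holds for all pilots, all receivers and all system sizes. For finitely many device classes and $N,L\to\infty$ in proportion, it is approached at every SNR by orthogonal groups of random tight frames, with a polynomial-time receiver and a large but fixed number of antennas. The same formula gives the region of detection error exponents.

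We also find the exact high-SNR constant of the smallest large-system detection error for any fixed number of antennas, assuming a common activity probability $\lambda<L/N<1$ and a finite negative moment of the large-scale fading. Pilots that ignore the large-scale fading gain only a factor $1/(1-\lambda)$ in power over the state evolution prediction of Chen, Sohrabi and Yu, whenever that prediction has no error floor. Pilots that use it gain strictly more for every nonconstant fading law. For suitable fading laws and enough antennas, they meet the same estimation target with less than a fraction $\lambda$ of the pilot length.
\end{abstract}

\section{Introduction}
In massive connectivity, a base-station (BS) with $M$ antennas serves $N$ devices, each of which transmits with a small probability $\lambda$. The BS has to find the active devices and estimate their channels from pilots of length $L<N$. Chen, Sohrabi and Yu \cite{CSY} use i.i.d.\ Gaussian pilots and approximate message passing (AMP) \cite{DMM} for this purpose, and predict the error probabilities by state evolution. They compare the result with a lower bound that neglects all multiuser interference. They also observe that knowing each device's large-scale fading coefficient is hardly better than knowing its distribution.

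Two questions remain. First, how much of the gap to the interference-free bound can be closed by \emph{any} pilots and \emph{any} receiver? Second, is the large-scale fading still of little use when the pilots may depend on it? The second question is natural because the coefficients are known precisely when the devices are stationary, and the BS can then assign pilots accordingly.

Answering these questions requires a converse that covers arbitrary pilot matrices and keeps track of each device separately, since a good design may protect weak devices at the expense of strong ones. This paper proves such a converse and shows that it is tight in two large-system regimes.

\subsection{Related Work}
The analysis of \cite{CSY} is extended to large antenna arrays in \cite{LiuYu}, again for Gaussian pilots. Covariance-based detection without knowledge of the large-scale fading is studied in \cite{Fengler}, and its use by the detector in multi-cell systems in \cite{CSY21}. Power control is considered in \cite{Senel}, and pilots are optimized numerically in \cite{XChen,NYYu}. Heterogeneous groups of devices are treated in \cite{CCG} for the Gaussian channel without fast fading. To our knowledge, no earlier work gives a tight converse over all pilots for randomly active devices with unequal powers and targets.

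The closest results concern code-division multiple access (CDMA). When all users are active and power is unlimited, Viswanath, Anantharam and Tse \cite{VAT} show that signal-to-interference-plus-noise ratios (SINRs) $\beta_n$ are attainable with optimized signatures exactly when the effective bandwidths $\beta_n/(1+\beta_n)$ sum to less than $L$. Averaging their argument over the activity gives a bound that does not involve the SNR. Tse and Hanly \cite{TH} derive effective bandwidths for i.i.d.\ signatures, where under power limits the class with the smallest margin restricts the whole system. The idea of an additive cost per user comes from these two papers.

For identical devices, choosing pilots amounts to choosing a frame whose random subframes are well conditioned. Haikin, Zamir and their coauthors \cite{HZ,HGMZ} conjecture that frames whose subframes have Wachter's spectrum \cite{Wachter}, such as Haar-distributed tight frames, are asymptotically the best. They prove the corresponding inequalities for moments of order two to four in \cite{HZG}. The SINR of Haar frames is computed in \cite{Debbah}, and support recovery with them is analyzed by the replica method in \cite{TCVS}. The high-SNR noise amplification of i.i.d.\ matrices is studied in \cite{WV}. For identical devices our bound reduces to the Haar value, as the conjecture suggests. The subject here is the unequal case, where a single such frame is in general not optimal.

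\subsection{Main Contributions}
Consider a device with activity probability $\lambda$ and SNR $\gamma$ whose channel is to be estimated with normalized mean squared error (MSE) $1/(1+\beta)$, where $0<\beta\le\gamma$. Define its \emph{effective pilot length} as
\begin{equation}\label{eq.e}
e(\lambda,\gamma,\beta)\triangleq\frac{q}{1-(1-q)\beta/\gamma},\qquad q\triangleq\frac{\lambda\beta}{1+\beta}.
\end{equation}
For independent activity and i.i.d.\ Rayleigh fading, this paper proves the following.

(i) The effective lengths of all devices sum to at most $L$, for all pilots, all receivers and all finite $N,L,M$ (Proposition~\ref{P1}).

(ii) For finitely many device classes and $N,L\to\infty$ in proportion, any strictly larger ratio $L/N$ suffices once $M$ is a large enough constant. The same formula describes the attainable detection error exponents (Proposition~\ref{P2}). Under a common activity probability and target, pilots that ignore the large-scale fading pay the effective length of the \emph{weakest} device for every device, while pilots that use it pay the \emph{average} (Proposition~\ref{P3}).

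(iii) For any fixed $M$, with $\lambda<L/N<1$ and a moment condition on the fading, the smallest large-system detection error is found up to a factor $1+o(1)$ at high SNR, for both kinds of pilots (Proposition~\ref{P4}). To this order the large-scale fading is worthless if only the detector uses it, which supports the observation in \cite{CSY}. Its value in pilot design is positive unless the fading is constant, and is not bounded by any absolute constant (Proposition~\ref{P5}).

\subsection{Paper Organization and Notations}
Section~\ref{sec.model} gives the model and Section~\ref{sec.bound} the general lower bound. Sections~\ref{sec.many} and~\ref{sec.high} treat the many-antenna and high-SNR cases. Section~\ref{sec.num} evaluates the formulas, and Section~\ref{sec.con} concludes. The longer proofs are in the Appendix.

We write $(\cdot)^*$ for conjugate transpose, $(\cdot)^+$ for pseudo-inverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a positive random variable, $\|Z\|_p\triangleq\E[Z^p]^{1/p}$. The variable $\Gamma_m$ is a sum of $m$ independent unit-mean exponentials. Logarithms are natural, and w.h.p.\ means with probability tending to one as $N\to\infty$.

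\section{System Model}\label{sec.model}
We use the model of \cite{CSY}, normalized to unit noise variance:
\begin{equation}
\mb Y=\sum_{n=1}^N\mb s_n\mb x_n+\mb W=\mb S\mb X+\mb W\in\mathbb C^{L\times M},\qquad \mb x_n=a_n\sqrt{\gamma_n}\,\mb f_n .
\end{equation}
The activity indicator $a_n$ is Bernoulli with mean $\lambda_n\in(0,1)$. The row vectors $\mb f_n$ and the noise $\mb W$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries, and all these variables are independent. The SNR is $\gamma_n=g_n^2/\sigma_w^2$, where $g_n$ is the large-scale fading coefficient and $\sigma_w^2$ is the noise power divided by the pilot energy.

The pilots $\mb s_n\in\mathbb C^L$ are arbitrary subject to $\|\mb s_n\|\le1$, so power control below the limit is included. They are known to the BS. They may be random, but are independent of the activity, the Rayleigh fading and the noise. A receiver outputs $\hat a_n$ and $\hat{\mb x}_n$, with errors
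\begin{equation}
P_n\triangleq\Pr(\hat a_n\ne a_n),\qquad D_n\triangleq\frac{\E\|\hat{\mb x}_n-\mb x_n\|^2}{M\lambda_n\gamma_n}.
\end{equation}

Let $\bm\Sigma\triangleq\mb I+\sum_m a_m\gamma_m\mb s_m\mb s_m^*$, and let $\bm\Sigma_n$ be the same matrix without the term $m=n$. The SINR of device $n$ is
\begin{equation}
B_n\triangleq\gamma_n\mb s_n^*\bm\Sigma_n^{-1}\mb s_n\in[0,\gamma_n],
\end{equation}
and we put $H_n\triangleq B_n/(1+B_n)$. Both are independent of $a_n$. If the activity of the other devices is revealed, whitening and matched filtering give a sufficient statistic with law $\mathcal{CN}(\mb 0,(1+a_nB_n)\mb I_M)$. If $a_n$ is revealed as well, the estimation problem is Gaussian. Hence every receiver satisfies
\begin{equation}\label{eq.genie}
D_n\ge\E\Big[\frac1{1+B_n}\Big],\qquad P_n\ge\E[r_M(B_n)],
\end{equation}
where, with $\lambda=\lambda_n$,
\begin{equation}\label{eq.r}
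r_M(B)\triangleq\inf_{t\ge0}\big\{(1-\lambda)\Pr(\Gamma_M>t)+\lambda\Pr((1+B)\Gamma_M\le t)\big\}.
\end{equation}
The function $r_M$ is positive and nonincreasing. The interference-free bound of \cite{CSY} corresponds to replacing $B_n$ by $\gamma_n$.

\section{Lower Bound for Arbitrary Pilots}\label{sec.bound}
Given $\lambda\in(0,1)$ and $0<\beta\le\gamma$, put $b\triangleq(1-\lambda)\beta$ and $d\triangleq\gamma-b-q$. Since $b+q=(1-q)\beta$, we have $d>0$ and $e=\gamma q/d$. The effective length increases from $0$ to $1$ as $\beta$ increases from $0$ to $\gamma$. Thus a device with no SNR margin costs a whole dimension, while a device with a large margin costs only about $q<\lambda$. Define
\begin{equation}\label{eq.T}
T(B)\triangleq e+\frac{\lambda\gamma b}{d^2}\log\frac{1+B}{1+\beta}+\frac{\lambda\gamma(\gamma-b)}{d^2}\Big(\frac1{1+\beta}-\frac1{1+B}\Big).
\end{equation}
This function is increasing, and $T(\beta)=e$.

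\begin{proposition}\label{P1}
Let $N,L,M\ge1$, $\lambda_n\in(0,1)$ and $0<\beta_n\le\gamma_n$ be arbitrary, and let $T_n$ be the function \eqref{eq.T} for $(\lambda_n,\gamma_n,\beta_n)$. All pilots with $\|\mb s_n\|\le1$ satisfy
\begin{equation}\label{eq.main}
\sum_{n=1}^N\E[T_n(B_n)]\le L .
\end{equation}
In particular, if some receiver achieves $D_n\le1/(1+\beta_n)$ for all $n$, then
\begin{equation}\label{eq.sum}
\sum_{n=1}^Ne(\lambda_n,\gamma_n,\beta_n)\le L .
\end{equation}
It is enough that the targets hold on average within each class of devices with equal parameters.
\end{proposition}
\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

The proof starts from a silent network and raises the activity probability and the SNR of each device together, along a curve on which its effective length stays constant. Along the way the mutual interference is bounded below by a weighted Welch inequality \cite{Welch}. Interpolation with a remainder of known sign is familiar from random CDMA, e.g., \cite{KM}, but here the pilots are arbitrary. The step that handles unequal devices is to let each device move at its own speed and to weight it by the inverse of that speed. Each pair of devices then receives the weight $y+1/y\ge2$, where $y$ is the ratio of their speeds, so unequal speeds can only strengthen the inequality.

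\section{Optimal Pilot Length: Many-Antenna Case}\label{sec.many}
\subsection{Pilots Designed from the Fading Coefficients}
Suppose there are $J$ classes with fixed parameters $(\lambda_j,\gamma_j)$. As $N\to\infty$, let the fraction of devices in class $j$ tend to $\pi_j>0$, and let $L/N\to\delta$. Denote by $\bar D_j$ and $\bar P_j$ the upper limits of the class averages of $D_n$ and $P_n$.

By Chernoff's theorem, $-M^{-1}\log r_M(\beta)$ converges as $M\to\infty$ to
\begin{equation}
\mathcal E(\beta)\triangleq t_\beta-1-\log t_\beta,\qquad t_\beta\triangleq(1+1/\beta)\log(1+\beta),
\end{equation}
which is strictly increasing in $\beta$. The threshold $Mt_\beta$ attains this exponent. We consider the requirements
\begin{align}
\bar D_j&\le1/(1+\beta_j)\quad\text{for all }j,\label{eq.reqD}\\
\bar P_j&\le\exp(-M\mathcal E(\beta_j))\quad\text{for all }j.\label{eq.reqP}
\end{align}

\begin{proposition}\label{P2}
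Let $0<\beta_j<\gamma_j$ and $\delta^*\triangleq\sum_j\pi_je(\lambda_j,\gamma_j,\beta_j)$.

(a) If $\delta<\delta^*$, no pilots and receiver satisfy \eqref{eq.reqD} for any $M$. For all sufficiently large $M$, none satisfy \eqref{eq.reqP}.

(b) If $\delta>\delta^*$, then for every sufficiently large fixed $M$ there are pilots and a polynomial-time receiver that satisfy both \eqref{eq.reqD} and \eqref{eq.reqP}.
\end{proposition}
\begin{proof}
See Appendices~\ref{A2} and~\ref{A3}.
\end{proof}

The construction gives each class its own orthogonal subspace, of dimension slightly above the total effective length of the class, and uses a Haar-distributed tight frame inside it. Part (a) shows that no way of letting the classes overlap does better. There is no restriction on the SNR, and the number of active devices may exceed $L$.

\subsection{Pilots Designed from the Fading Statistics}
\begin{proposition}\label{P3}
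Let $\lambda_n=\lambda$. Let the $\gamma_n$ be i.i.d.\ with finitely many possible values, of which $\gamma_0$ is the smallest, and let $0<\beta<\gamma_0$. Suppose the pilots are independent of the $\gamma_n$, which the receiver may know. If the MSE of device $n$ conditioned on $\gamma_n=\gamma_0$ is at most $1/(1+\beta)$ on average over $n$, then
\begin{equation}\label{eq.blind}
L\ge N\,e(\lambda,\gamma_0,\beta).
\end{equation}
\end{proposition}
\begin{proof}
Let $B_n'$ be the SINR when all devices have SNR $\gamma_0$. Its law is unchanged by conditioning on $\gamma_n=\gamma_0$, and on that event $B_n\le B_n'$. By \eqref{eq.genie}, the average of $\E[1/(1+B_n')]$ is at most $1/(1+\beta)$. By Jensen's inequality the average of $\E[T(B_n')]$ is at least $e(\lambda,\gamma_0,\beta)$. Now apply \eqref{eq.main}.
\end{proof}

With pilots that depend on the $\gamma_n$, Proposition~\ref{P2} meets the same target in every class as soon as $\delta>\E[e(\lambda,\gamma_n,\beta)]$. Suppose $\gamma_0$ is rare and close to $\beta$, and the other values are large. Then this average is close to $q<\lambda$, whereas $e(\lambda,\gamma_0,\beta)$ is close to $1$. Knowing the large-scale fading can therefore shorten the pilots by a factor greater than $1/\lambda$.

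\section{Optimal Detection Error: High-SNR Case}\label{sec.high}
We now fix any $M\ge1$. As in \cite{CSY}, let $\lambda_n=\lambda$ and let the $g_n$ be i.i.d.\ copies of a positive variable $G$. Assume
\begin{equation}\label{eq.ass}
L/N\to\delta\in(\lambda,1),\qquad\E[G^{-2M}]<\infty .
\end{equation}
The path-loss and shadowing model of \cite{CSY} meets the moment condition for every $M$.

Let $P_{\rm stat}$ be the infimum of $N^{-1}\sum_nP_n$, averaged over the $g_n$, for pilots that are independent of the $g_n$. Let $P_{\rm exact}$ be the infimum for pilots that may depend on them. The detector knows the $g_n$ in both cases. Put
\begin{equation}
\varphi(v)\triangleq\frac{\lambda}{M!}\Big(Mv\log\frac1v\Big)^M,\qquad e_\infty(\eta)\triangleq\frac{\lambda}{1-(1-\lambda)\eta}.
\end{equation}
Here $e_\infty(\eta)=\lim_{\gamma\to\infty}e(\lambda,\gamma,\eta\gamma)$ is the cost of letting a device keep a fraction $\eta$ of its SNR. We write $P\simeq C\varphi(\sigma_w^2)$ if the lower and upper limits of $P/\varphi(\sigma_w^2)$ as $N\to\infty$ both tend to $C$ as $\sigma_w\to0$.

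\subsection{The Optimal Constants}
\begin{proposition}\label{P4}
Under \eqref{eq.ass}, $P_{\rm stat}\simeq C_{\rm stat}\varphi(\sigma_w^2)$ and $P_{\rm exact}\simeq C_{\rm exact}\varphi(\sigma_w^2)$, where
\begin{align}
C_{\rm stat}&=\eta_0^{-M}\,\E[G^{-2M}],\qquad\eta_0\triangleq\frac{1-\lambda/\delta}{1-\lambda},\\
C_{\rm exact}&=\min\big\{\E[(G^2\eta(G))^{-M}]:\ 0<\eta(\cdot)\le1,\ \E[e_\infty(\eta(G))]\le\delta\big\}.\label{eq.opt}
\end{align}
The constant $C_{\rm stat}$ is also attained by detectors that do not know the $g_n$.
\end{proposition}
\begin{proof}
See Appendices~\ref{A4} and~\ref{A5}. The detectors used there perform an exhaustive search.
\end{proof}

Problem \eqref{eq.opt} is solved by a Lagrange multiplier. For $\nu>0$, let $\eta_\nu(g)$ be the unique minimizer on $(0,1]$ of the strictly convex function
\begin{equation}\label{eq.lag}
\eta\mapsto(g^2\eta)^{-M}+\nu e_\infty(\eta).
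\end{equation}
As $\nu$ goes from $0$ to $\infty$, $\E[e_\infty(\eta_\nu(G))]$ moves continuously from $1$ to $\lambda$. The profile for which it equals $\delta$ is the almost surely unique solution of \eqref{eq.opt}. Devices with $g^{2M}\le M\lambda/(\nu(1-\lambda))$ have $\eta_\nu=1$, which corresponds to a private dimension. Beyond this level $\eta_\nu$ is strictly decreasing, so stronger devices are packed more densely.

\subsection{Comparison with AMP and Gaussian Pilots}
The analysis in \cite{CSY} describes AMP by a scalar channel whose noise level solves $\tau^2=\sigma_w^2+\mathrm{MSE}(\tau)/\delta$. Suppose that the fixed point reached tends to zero with $\sigma_w$, i.e., there is no error floor. Appendix~\ref{A6} checks that the error predicted in \cite{CSY}, with the best threshold and with either of their denoisers, is then asymptotic to $C_{\rm AMP}\varphi(\sigma_w^2)$, where
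\begin{equation}\label{eq.amp}
C_{\rm AMP}=(1-\lambda/\delta)^{-M}\,\E[G^{-2M}].
\end{equation}
The interference-free bound has the constant $\E[G^{-2M}]$.

The $M$th root of a ratio of constants is a ratio of transmit powers. So the best fading-independent pilots with the best detector gain exactly the factor $1/(1-\lambda)$ over \eqref{eq.amp}. The further gain from fading-dependent pilots is $\mathcal G\triangleq(C_{\rm stat}/C_{\rm exact})^{1/M}$.

\begin{proposition}\label{P5}
Under \eqref{eq.ass}, $1\le\mathcal G\le1/\eta_0$, and $\mathcal G>1$ unless $G$ is constant. For fixed $M$,
\begin{equation}\label{eq.gain}
\lim_{\delta\downarrow\lambda}\mathcal G=\frac{\|G^{-2}\|_M}{\|G^{-2}\|_{M/(M+1)}}.
\end{equation}
If $G^{-2}$ is unbounded and has all moments, as in \cite{CSY}, then $\mathcal G\to1/\eta_0$ as $M\to\infty$ for fixed $\delta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{A6}.
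\end{proof}

In the last case, fading-dependent pilots asymptotically remove the whole power penalty $1/\eta_0$ relative to the interference-free bound. This penalty is arbitrarily large when $\delta$ is close to $\lambda$.

\section{Numerical Results}\label{sec.num}
The numbers below are evaluations of the formulas, with $\lambda=0.05$ as in \cite{CSY}.

First let one tenth of the devices have an SNR of 20 dB and the others 30 dB. Table~\ref{tab} compares the threshold of Proposition~\ref{P2} with the lower bound \eqref{eq.blind}. Scaled to $N=4000$, the middle row corresponds to 275 pilot symbols against 825.

\begin{table}[h]
\centering
\caption{Pilot length per device for the target MSE $1/(1+\beta)$}\label{tab}
\begin{tabular}{cccc}
\hline
$\beta$ & Fading-dependent pilots (threshold) & Fading-independent pilots (lower bound) & Ratio\\
\hline
50 & 0.0557 & 0.0935 & 1.7\\
80 & 0.0687 & 0.2062 & 3.0\\
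95 & 0.1000 & 0.5101 & 5.1\\
\hline
\end{tabular}
\end{table}

Next take the cell of \cite{CSY}, with uniformly placed devices, path-loss exponent $3.76$ and 8 dB shadowing. For $\delta=0.2$ and $\delta=0.1$, the constant \eqref{eq.amp} is 1.25 dB and 3.01 dB away from the interference-free bound. Fading-independent designs can recover only 0.22 dB of this. In this cell
\[
\|G^{-2}\|_p\propto(1+1.88p)^{-1/p}\exp\big(p\,(0.8\log10)^2/2\big),
\]
so the full-load gain \eqref{eq.gain} is 4.8 dB for $M=1$ and 11.7 dB for $M=2$. For larger $M$ the constants are governed by rare deep shadowing and describe only very small error probabilities.

\section{Conclusion}\label{sec.con}
Randomly active devices share the pilot space according to an additive law. It is a lower bound for every finite system, and it is tight in large systems with many antennas or at high SNR. At high SNR, and in the absence of an error floor, the performance predicted in \cite{CSY} is within a factor $1/(1-\lambda)$ in power of the best possible with fading-independent pilots. Any larger improvement in that regime must use the large-scale fading in the pilots, and the best such improvement is given by \eqref{eq.opt}. This paper does not determine the optimum for few antennas at moderate SNR, nor whether the constants in Proposition~\ref{P4} can be attained in polynomial time.

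\appendix
Auxiliary symbols are reused between the appendices.

\subsection{Proof of Proposition~\ref{P1}}\label{A1}
By conditioning, we may assume that the pilots are deterministic.

\subsubsection{A curve for each device}
Drop the index $n$. Put $\Delta\triangleq\gamma-b>0$ and $k\triangleq\lambda\gamma/\Delta$. We have $b+e=\Delta(b+q)/d$ and $\lambda(b+q)=q(1+b)$, and therefore
\begin{equation}\label{eq.k}
k(b+e)=e(1+b).
\end{equation}
With $b,e,k$ held fixed, define for $x\in[b,\gamma]$
\[
p=k\Big(1-\frac bx\Big),\qquad z=x+e,\qquad w=\frac zx,\qquad u=zp'=\frac{kbw}{x},\qquad h=\frac{e}{kw},
\]
where a prime denotes $d/dx$. Both $p$ and $h$ increase with $x$. By \eqref{eq.k} and $w(\gamma)=\Delta/d$, the endpoint values are
\begin{equation}\label{eq.ends}
p(b)=0,\quad h(b)=\frac b{1+b},\qquad p(\gamma)=\lambda,\quad h(\gamma)=\frac\beta{1+\beta}.
\end{equation}
In particular $p,h<1$ throughout. Direct substitution gives
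\begin{equation}\label{eq.ids}
zw'=-w(w-1),\qquad zh'=h(w-1),\qquad zu=kbw^2,\qquad(u+pw)h=e,
\end{equation}
and also
\begin{equation}\label{eq.id2}
u(1-h)=(w-1)(1-p).
\end{equation}
Indeed, multiplied by $x$, \eqref{eq.id2} reads $b(k+ke/x-e)=e(1-k+kb/x)$, which is \eqref{eq.k}.

Now give device $n$ the SNR $x_n\in[b_n,\gamma_n]$ and the activity probability $p_n(x_n)$. Let $\bm\Sigma$, $B_n$ and $H_n$ refer to this system, and put $F(x_1,\dots,x_N)\triangleq\E[\log\det\bm\Sigma]$. Since $F=\E[\log\det\bm\Sigma_n]+p_n\E[\log(1+B_n)]$, the derivative $\partial_n$ with respect to $x_n$ satisfies
\begin{equation}\label{eq.dF}
z_n\partial_nF=u_n\E[\log(1+B_n)]+p_nw_n\E[H_n].
\end{equation}

\subsubsection{The interference terms}
For $n\ne m$ let $J_{nm}\triangleq-z_nz_m\partial_n\partial_mF$, which is symmetric. Define
\[
R_{nm}\triangleq\sqrt{x_nx_m}\,\mb s_n^*\bm\Sigma^{-1}\mb s_m,\qquad c_n\triangleq a_nw_n+\frac{(1-a_n)u_n}{(1-p_n)(1+B_n)}\ge0 .
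\]
Note that $R_{nn}=B_n$ if $a_n=0$, and $R_{nn}=H_n$ if $a_n=1$. Treat the probabilities and the SNRs for a moment as separate variables, so that $z_n\partial_n=u_n\partial_{p_n}+w_nx_n\partial_{x_n}$. The mixed derivatives are
\begin{align*}
x_nx_m\partial_{x_n}\partial_{x_m}F&=-\E\big[a_na_m|R_{nm}|^2\big],\\
x_m\partial_{x_m}\partial_{p_n}F&=-\E\Big[\frac{(1-a_n)a_m}{1-p_n}\,\frac{|R_{nm}|^2}{1+B_n}\Big],\\
\partial_{p_n}\partial_{p_m}F&=\E\Big[\frac{(1-a_n)(1-a_m)}{(1-p_n)(1-p_m)}\log\Big(1-\frac{|R_{nm}|^2}{(1+B_n)(1+B_m)}\Big)\Big].
\end{align*}
Using $\log(1-y)\le-y$, we obtain
\begin{equation}\label{eq.J}
J_{nm}\ge\E\big[c_nc_m|R_{nm}|^2\big]\ge0 .
\end{equation}
The Hermitian $L\times L$ matrix $\mb C=\sum_nc_nx_n\bm\Sigma^{-1/2}\mb s_n\mb s_n^*\bm\Sigma^{-1/2}$ satisfies $\tr[(\mb C-\mb I)^2]\ge0$. This says
\[
\sum_{n\ne m}c_nc_m|R_{nm}|^2\ge\sum_n\big(2c_nR_{nn}-c_n^2R_{nn}^2\big)-L .
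\]
Here $c_nR_{nn}$ equals $w_nH_n$ if $a_n=1$, and $u_nH_n/(1-p_n)$ if $a_n=0$. Since $a_n$ is independent of $H_n$,
\begin{equation}\label{eq.welch}
\sum_{n\ne m}J_{nm}\ge\sum_n\E[Q_n]-L,\qquad Q\triangleq2(pw+u)H-\Big(pw^2+\frac{u^2}{1-p}\Big)H^2 .
\end{equation}

\subsubsection{The potential}
For each device let
\[
\psi\triangleq zu\log\frac{1-h}{1-H}+zpw(H-h).
\]
Put $x_n=b_n+t\Delta_n$ for $t\in[0,1]$, and $\Psi(t)\triangleq\sum_n\E[\psi_n]/\Delta_n$. By \eqref{eq.dF}, $\E[\psi_n]-z_n^2\partial_nF$ depends on $x_n$ only. The law of $\bm\Sigma_n$ does not depend on $x_n$. Hence
\begin{align}
\frac{d\Psi}{dt}&=\sum_n\E[\psi_n']-\sum_{n\ne m}\frac{z_n/\Delta_n}{z_m/\Delta_m}J_{nm}\nonumber\\
&\le\sum_n\E[\psi_n']-\sum_{n\ne m}J_{nm}\le L+\sum_n\E[\psi_n'-Q_n],\label{eq.dPsi}
\end{align}
where $\psi_n'$ is the derivative in $x_n$ with $\bm\Sigma_n$ fixed. The first inequality pairs $(n,m)$ with $(m,n)$ and uses $y+1/y\ge2$ and \eqref{eq.J}. The second is \eqref{eq.welch}.

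\subsubsection{A scalar inequality}
We claim that $\psi'-Q\le-e$ for every $H\in[0,1)$. Put $v\triangleq u(w-1)\ge0$. Since $B$ is proportional to $x$, we have $zH'=wH(1-H)$. By \eqref{eq.ids}, $(zu)'=-2v$ and $(zpw)'=uw+2pw-pw^2$. With $y\triangleq(1-H)/(1-h)$, this gives
\[
\psi'=2v\log y+uwH-\frac{vh}{1-h}+(uw+2pw-pw^2)(H-h)+pw\big[wH(1-H)-h(w-1)\big].
\]
Subtract $Q$. Use $u^2/(1-p)=v/(1-h)$ from \eqref{eq.id2}, and $(uw+pw)h=vh+e$ from \eqref{eq.ids}. The result is
\begin{align*}
\psi'-Q+e&=v\Big[2\log y+2H+\frac{H^2-h}{1-h}-h\Big]\\
&=v\big[2\log y+2(1-y)+(1-h)(1-y)^2\big].
\end{align*}
The last bracket vanishes at $y=1$, and its derivative in $y$ is $2(1-y)\big(1/y-(1-h)\big)$. As $0<y\le1/(1-h)$, the bracket is largest at $y=1$. This proves the claim.

\subsubsection{The endpoints}
By \eqref{eq.dPsi} and the claim, $\Psi(1)-\Psi(0)\le L-\sum_ne_n$. At $t=0$ no device is active, so $B_n=b_n\|\mb s_n\|^2\le b_n$. By \eqref{eq.ends}, $H_n\le h_n$ and $\Psi(0)\le0$. At $t=1$ we have the original system, with $zu/\Delta=\lambda\gamma b/d^2$ and $zpw/\Delta=\lambda\gamma\Delta/d^2$. Thus $\psi/\Delta=T(B)-e$, and \eqref{eq.main} follows.

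Finally, if $D_n\le1/(1+\beta_n)$, then the last term of \eqref{eq.T} has nonnegative mean by \eqref{eq.genie}. So has the logarithmic term, by Jensen's inequality. This gives \eqref{eq.sum}. The same argument applies when the mean includes an average over a class.

\subsection{Haar Pilots and a Leave-One-Out Statistic}\label{A2}
Both constructions place different classes in orthogonal subspaces, so it suffices to study one class. Let it have $N$ devices and $L$ dimensions, with $L/N\to\delta\in(0,1)$.

Let $\mb U=[\mb u_1,\dots,\mb u_N]$ consist of the first $L$ rows of a Haar unitary $N\times N$ matrix. Take $\mb S=\sqrt{\theta/\delta}\,\mb U$ for a fixed $\theta<1$. Since $\|\mb u_n\|^2\sim\mathrm{Beta}(L,N-L)$ is exponentially concentrated near $\delta$, w.h.p.\ all pilots have norm at most one. Otherwise we use zero pilots and zero estimates, which adds $o(1)$ to $P_n$ and $D_n$. Absorbing the scale factor into $\mb X$, we write $\mb Y=\mb U\mb X+\mb W$.

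Fix a device $n$, and let $\mathcal A$ be the set of other active devices. Put $\alpha=\|\mb u_n\|$ and $\bar\alpha=\sqrt{1-\alpha^2}$. Choose a unitary $\mb O$, depending only on $\mb u_n$, that maps $\mb u_n$ to $(\alpha,0,\dots,0)^T$. With column $n$ listed first,
\begin{equation}\label{eq.rot}
\mb O\mb U=\begin{bmatrix}\alpha&\bar\alpha\bm\xi\\ \mb 0&\mb V\end{bmatrix},\qquad
\mb O\mb Y=\begin{bmatrix}\mb y\\ \mb Y'\end{bmatrix}=\begin{bmatrix}\alpha\mb x_n+\bar\alpha\bm\xi\mb X'+\mb w\\ \mb V\mb X'+\mb W'\end{bmatrix}.
\end{equation}
The law of $\mb U$ is invariant under unitary mixing of the other $N-1$ columns. So, given $\mb u_n$, the vector $\bm\xi$ and the rows of $\mb V$ form a uniformly distributed orthonormal system. Hence $(\mb V,\mb Y')$ is a system of the same kind with $N-1$ devices and $L-1$ dimensions. Moreover, given $(\mb V,\mb X',\mb W')$, the vector $\bm\xi$ is uniform on the unit sphere of a subspace of dimension $N-L$.

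Let $\hat{\mb X}$ be an estimate of $\mb X'$ computed from $(\mb V,\mb Y')$. Let $\mb X^\circ$ be a reference estimate that may also use $\mathcal A$. The detectors use the statistic
\begin{equation}\label{eq.stat}
\mb z\triangleq\frac{\mb y-\bar\alpha\bm\xi\hat{\mb X}}\alpha=\mb x_n+\bm\zeta+\bm\zeta',\qquad
\bm\zeta\triangleq\frac{\mb w+\bar\alpha\bm\xi(\mb X'-\mb X^\circ)}\alpha,\qquad
\bm\zeta'\triangleq\frac{\bar\alpha}\alpha\bm\xi(\mb X^\circ-\hat{\mb X}).
\end{equation}

\begin{lemma}\label{L1}
If $\|\hat{\mb X}-\mb X^\circ\|_F^2\le\epsilon N$ w.h.p., then for every $t>0$,
\[
\limsup_{N\to\infty}\Pr\big(\|\bm\zeta'\|^2>2\epsilon t/\delta\big)\le M\exp(-t).
\]
\end{lemma}
\begin{proof}
Condition on $(\mb V,\mb X',\mb W')$. For each column $\mb c$ of $\mb X^\circ-\hat{\mb X}$ and $s\in(0,1)$, we have $\Pr(|\bm\xi\mb c|^2>s\|\mb c\|^2)\le(1-s)^{N-L-1}$. Take $s=t/(N-L-1)$ and a union bound over the $M$ columns. The claim follows because $(\bar\alpha/\alpha)^2N/(N-L-1)\to1/\delta$ in probability.
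\end{proof}

\subsection{Proof of Proposition~\ref{P2}}\label{A3}
\subsubsection{Part (a)}
Choose $\beta_j'<\beta_j$ such that $e_j'\triangleq e(\lambda_j,\gamma_j,\beta_j')$ still satisfies $\sum_j\pi_je_j'>\delta$. If \eqref{eq.reqD} holds, the targets $\beta_j'$ are met for large $N$, which contradicts \eqref{eq.sum}.

Suppose \eqref{eq.reqP} holds. By \eqref{eq.genie}, the class average of $\Pr(B_n<\beta_j')$ has upper limit at most $\exp(-M\mathcal E(\beta_j))/r_M(\beta_j')$, which tends to zero as $M\to\infty$. The function $T$ for the target $\beta_j'$ is at least $e_j'$ when $B\ge\beta_j'$, and is always at least the constant $T(0)$. This contradicts \eqref{eq.main} for large $M$.

\subsubsection{Part (b), the SINR}
Choose $\delta_j\in(e(\lambda_j,\gamma_j,\beta_j),1)$ with $\sum_j\pi_j\delta_j<\delta$. Give a class of $N_j$ devices $\lfloor\delta_jN_j\rfloor$ dimensions and the pilots of Appendix~\ref{A2}, and drop the index $j$. For $\theta$ close to one there is a $\beta'\in(\beta,\theta\gamma)$ with $e(\lambda,\theta\gamma,\beta')=\delta$. The active rows of $\mb X$ have entries of variance $\rho\triangleq\theta\gamma/\delta$. We show that $B_n\to\beta'$ in probability.

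We have $B_n=R_{nn}$ for the matrix $\mb R=\rho\mb U^*(\mb I+\rho\mb U_{\mathcal A}\mb U_{\mathcal A}^*)^{-1}\mb U$, which has norm at most $\rho$. For fixed $\mathcal A$, $B_n$ is Lipschitz in the Haar matrix for the Frobenius norm, with a constant depending only on $\rho$. Such functions have variance $O(1/N)$ \cite[Thm.~5.17]{Meckes}. The conditional mean $m_K$ depends only on $K=|\mathcal A|$. Adding a device $m$ to $\mathcal A$ lowers $B_n$ by at most $|R_{nm}|^2$. Averaging over $m$ gives $0\le m_K-m_{K+1}\le\rho^2/(N-1-K)$. Since $|\mathcal A|/N\to\lambda$, it follows that $B_n-\E[B_n]\to0$ in probability.

From $\tr(\bm\Sigma^{-1}\bm\Sigma)=L$ and $\mb U\mb U^*=\mb I$ we get
\[
\tr\bm\Sigma^{-1}=L-\sum_na_nH_n,\qquad\rho\tr\bm\Sigma^{-1}=\sum_n\big[a_nH_n+(1-a_n)B_n\big].
\]
Taking expectations, every limit point $x$ of $\E[B_n]$ solves
\[
\rho\Big(\delta-\frac{\lambda x}{1+x}\Big)=\frac{\lambda x}{1+x}+(1-\lambda)x .
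\]
The left side decreases and the right side increases in $x$, and $\beta'$ is a solution. Hence $B_n\to\beta'$.

\subsubsection{Part (b), channel estimation}
Let $\mb y_1,\dots,\mb y_M$ be the columns of $\mb Y$. Given $\mb U$ and the activity vector $\mb a$, they are i.i.d.\ $\mathcal{CN}(\mb 0,\bm\Sigma)$. By \eqref{eq.rot}, in probability,
\[
\mb u_n^*\bm\Sigma\mb u_n=\alpha^2+\rho\alpha^2\bar\alpha^2\|\bm\xi_{\mathcal A}\|^2+a_n\rho\alpha^4\ \longrightarrow\ v_{a_n}\triangleq\delta+\rho\lambda\delta(1-\delta)+a_n\rho\delta^2 .
\]
Also $\mb u_n^*\bm\Sigma\mb u_m\to0$ for $m\ne n$, by exchangeability and $\sum_m|\mb u_n^*\bm\Sigma\mb u_m|^2\le(1+\rho)^2$.

For each antenna $i$, form a preliminary decision $\mb a^{(i)}$ from the other antennas: declare $n$ active if the mean of $|\mb u_n^*\mb y_l|^2$ over $l\ne i$ exceeds $(v_0+v_1)/2$. By the limits above, the error probability of a device converges to a number $p_M>0$ that decays exponentially in $M$, and the errors of two devices are asymptotically independent. By Chebyshev's inequality, the number $k_i$ of errors satisfies $k_i/N\to p_M$ in probability.

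Let $\mb F(\mb a)\triangleq\rho\operatorname{diag}(\mb a)\mb U^*(\mb I+\rho\mb U\operatorname{diag}(\mb a)\mb U^*)^{-1}$, which has norm at most $\sqrt\rho/2$. Put $\mb X^\circ=\mb F(\mb a)\mb Y=\E[\mb X\mid\mb Y,\mb U,\mb a]$, and let $\hat{\mb X}$ have columns $\mb F(\mb a^{(i)})\mb y_i$. The matrix $\mb F(\mb a^{(i)})-\mb F(\mb a)$ has rank at most $2k_i$ and norm at most $\sqrt\rho$. Given $(\mb U,\mb a)$, it is independent of $\mb y_i$. So the squared norm of column $i$ of $\hat{\mb X}-\mb X^\circ$ is stochastically dominated by $\rho(1+\rho)\Gamma_{2k_i}$. Therefore
\begin{equation}\label{eq.close}
\|\hat{\mb X}-\mb X^\circ\|_F^2\le\epsilon_MN,\qquad\epsilon_M\triangleq3\rho(1+\rho)Mp_M,
\end{equation}
both w.h.p.\ and, for large $N$, in expectation. By the orthogonality principle, $\bar D\le1/(1+\beta')+\epsilon_M/(M\lambda\rho)$. Since $\epsilon_M\to0$, this gives \eqref{eq.reqD} for large $M$.

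\subsubsection{Part (b), detection}
For each $n$, apply the estimators just defined to the reduced system $(\mb V,\mb Y')$, and form \eqref{eq.stat}. Then $\alpha\bm\zeta$ is the error in predicting the first row of the rotated interference plus noise from its other rows. Given $(\mb U,\mathcal A)$, its entries are i.i.d.\ Gaussian with variance $1/[(\mb O\bm\Sigma_n\mb O^*)^{-1}]_{11}=\alpha^2\rho/B_n$, independently of $\mb x_n$. Hence, given $a_n$, the variable $(\beta'/\rho)\|\mb x_n+\bm\zeta\|^2$ converges in law to $(1+a_n\beta')\Gamma_M$.

Declare $n$ active if $(\beta'/\rho)\|\mb z\|^2>Mt_{\beta'}$. Apply Lemma~\ref{L1} with \eqref{eq.close} and $t=M\mathcal E(\beta')$. Outside an event of limiting probability at most $M\exp(-M\mathcal E(\beta'))$, we have $\|\bm\zeta'\|^2\le2\epsilon_MM\mathcal E(\beta')/\delta=o(M)$. This moves the threshold by $o(M)$. Chernoff's bound gives $\bar P\le\exp(-M(\mathcal E(\beta')-o(1)))$, and \eqref{eq.reqP} follows for large $M$ because $\beta'>\beta$. The receiver uses only polynomially many matrix operations and comparisons.

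\subsection{Proof of Proposition~\ref{P4}: Lower Bounds}\label{A4}
Fix $\omega\in(0,1)$ and put $t_0=(1-\omega)M\log B$. If $t\le t_0$, the first term in \eqref{eq.r} is at least $(1-\lambda)B^{-(1-\omega)M}$. If $t>t_0$, the second is at least $(1-o(1))\lambda(t_0/B)^M/M!$ as $B\to\infty$. Therefore
\begin{equation}\label{eq.rlow}
\liminf_{B\to\infty}r_M(B)/\varphi(1/B)\ge1 .
\end{equation}
In the next lemma, $T$ and $e_\infty$ may refer to any one activity probability in $(0,1)$.

\begin{lemma}\label{L2}
Let $f$ be positive and nonincreasing on $[0,\infty)$, with $\liminf_{B\to\infty}f(B)/\varphi(1/B)\ge\kappa>0$. Fix $\nu>0$. For $g>0$, let $\eta$ minimize $\kappa(g^2\eta)^{-M}+\nu e_\infty(\eta)$ on $(0,1]$, and let $T$ correspond to $\gamma=g^2/\sigma_w^2$ and $\beta=\eta\gamma$. Then, as $\sigma_w\to0$,
\begin{equation}\label{eq.L2}
\frac{f(B)}{\varphi(\sigma_w^2)}+\nu T(B)\ge\kappa(g^2\eta)^{-M}+\nu e_\infty(\eta)-o(1),
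\end{equation}
uniformly over $B\in[0,\gamma]$ and over $g$ in compact subsets of $(0,\infty)$.
\end{lemma}
\begin{proof}
On such a set $\eta$ is bounded away from zero. The three coefficients in \eqref{eq.T} converge uniformly to $e_\infty(\eta)$, $\eta e_\infty'(\eta)$ and $e_\infty(\eta)^2/\lambda$. Put $s=(1+B)/(1+\gamma)\le1$. Then $T(B)\ge-C(1+\log(1/s))$ for a constant $C$ and all small $\sigma_w$.

The assumptions give $f(B)\ge c\,[\log(2+B)/(1+B)]^M$ for all $B\ge0$ and some $c>0$. Also
\[
\log(2+\gamma)\le\log(2+B)+\log(1/s)\le3s^{-1/2}\log(2+B).
\]
So $f(B)/\varphi(\sigma_w^2)\ge c's^{-M/2}$ with $c'>0$. This proves \eqref{eq.L2} for $s$ below a small constant $s_0$.

For $s\ge s_0$ we have $B=(1+o(1))s\gamma$ uniformly. The left side of \eqref{eq.L2} is then at least
\[
\kappa(g^2s)^{-M}+\nu e_\infty(\eta)+\nu\eta e_\infty'(\eta)\log(s/\eta)-o(1).
\]
Without the $o(1)$ term, this is convex in $\log s$. By the choice of $\eta$, its derivative at $s=\eta$ is zero if $\eta<1$, and nonpositive if $\eta=1$. Its minimum on $(0,1]$ is therefore at $s=\eta$.
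\end{proof}

\subsubsection{Fading-dependent pilots}
Let $\nu$ be the multiplier for \eqref{eq.opt}. Condition on the $g_n$ and the pilots, and delete all devices with $g_n\notin[g_0,g_1]$, where $0<g_0<g_1<\infty$. This only raises the SINRs of the remaining devices, so \eqref{eq.genie} stays valid for them. Apply Lemma~\ref{L2} to each of them with $f=r_M$ and $\kappa=1$. Sum, use \eqref{eq.main}, and average over the $g_n$. This gives
\[
\frac{P_{\rm exact}}{\varphi(\sigma_w^2)}+\nu\frac LN\ge\E\Big[\big((G^2\eta_\nu(G))^{-M}+\nu e_\infty(\eta_\nu(G))\big)\mb 1\{g_0\le G\le g_1\}\Big]-o(1),
\]
where $o(1)$ does not depend on $N$. Let $N\to\infty$, then $\sigma_w\to0$, and then $g_0\to0$ and $g_1\to\infty$. The right side tends to $C_{\rm exact}+\nu\delta$, as required.

\subsubsection{Fading-independent pilots}
Fix a small $g_0>0$. Let $B_n'$ be the SINR in the system with the same pilots, the common SNR $g_0^2/\sigma_w^2$, and the activity indicators $a_m\mb 1\{g_m\ge g_0\}$. These indicators are i.i.d.\ with mean $\lambda'=\lambda\Pr(G\ge g_0)$ and are independent of the pilots. We have $B_n\le B_n'g_n^2/g_0^2$, and $B_n'$ is independent of $g_n$. So $P_n\ge\E[f(B_n')]$, where $f(B)=\E[r_M(BG^2/g_0^2)]$.

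By \eqref{eq.rlow} and Fatou's lemma, Lemma~\ref{L2} applies with $\kappa=g_0^{2M}\E[G^{-2M}]$, $g=g_0$ and activity probability $\lambda'$. Choose $\nu$ so that the minimizer is $\eta'=(1-\lambda'/\delta)/(1-\lambda')$, for which $e_\infty(\eta')=\delta$. By \eqref{eq.main},
\[
\frac{P_{\rm stat}}{\varphi(\sigma_w^2)}+\nu\frac LN\ge(\eta')^{-M}\E[G^{-2M}]+\nu\delta-o(1).
\]
Let $N\to\infty$, then $\sigma_w\to0$, and then $g_0\to0$, so that $\eta'\to\eta_0$.

\subsection{Proof of Proposition~\ref{P4}: Upper Bounds}\label{A5}
We first attain $C_{\rm stat}$ with the pilots of Appendix~\ref{A2} and a detector that does not use the $g_n$. An active row of $\mb X$ now has entries of variance $\rho g_n^2$, where $\rho\triangleq\theta/(\delta\sigma_w^2)$. Fix $\delta'\in(\lambda,\delta)$ and $\epsilon\in(0,0.1)$ with $\lambda+4\epsilon<\delta'$, and put $k=\lfloor(\lambda+\epsilon)N\rfloor$.

In the reduced system, let $\hat{\mb X}$ minimize $\|\mb Y'-\mb V\hat{\mb X}\|_F$ over all matrices supported on $k$ rows, and let $\hat{\mathcal A}$ be the chosen set of $k$ rows. Let $\mb X^\circ$ be the least-squares estimate supported on $\mathcal A$. Write $\bm\Pi_{\mathcal B}$ for the projection onto the column span of $\mb V_{\mathcal B}$, and $\bm\Pi^\perp_{\mathcal B}=\mb I-\bm\Pi_{\mathcal B}$.

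\subsubsection{Restricted singular values}
There is a $c>0$, depending only on $\delta$ and $\delta'$, such that w.h.p.
\begin{equation}\label{eq.rsv}
\|\mb V\mb v\|\ge c\|\mb v\|\quad\text{for all $\mb v$ with at most $\delta'N$ nonzero entries.}
\end{equation}
Indeed, for a fixed unit vector, $\|\mb V\mb v\|^2\sim\mathrm{Beta}(L-1,N-L)$, so $\Pr(\|\mb V\mb v\|\le2c)\le2^N(2c)^{2(L-1)}$. The sparse unit vectors have a $c$-net of size at most $2^N(3/c)^{2\delta'N}$, and $\|\mb V\|=1$. As $\delta'<\delta$, the union bound tends to zero for small $c$.

\subsubsection{Few active devices are missed}
Choose $g_0>0$ with $\Pr(G<g_0)<\epsilon$. W.h.p., \eqref{eq.rsv} holds, $k-2\epsilon N\le|\mathcal A|\le k$, $\|\mb W'\|_F^2\le MN$, and at most $\epsilon N$ devices have $g_m<g_0$. Assume these events, none of which involves the Rayleigh fading. Since $\mb X'$ is feasible, $\|\bm\Pi^\perp_{\hat{\mathcal A}}\mb Y'\|_F^2\le MN$.

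Consider a set $\mathcal B$ of size $k$ with $|\mathcal A\setminus\mathcal B|\ge3\epsilon N$. Let $\mathcal I$ consist of the first $\lceil\epsilon N\rceil$ devices in $\mathcal A\setminus\mathcal B$ with $g_m\ge g_0$, and condition on everything except their Rayleigh fading. By \eqref{eq.rsv}, the smallest singular value of $\bm\Pi^\perp_{\mathcal B}\mb V_{\mathcal I}$ is at least $c$. So the event $\|\bm\Pi^\perp_{\mathcal B}\mb Y'\|_F^2\le MN$ confines the rows $\mathcal I$ of $\mb X'$ to a ball of radius $\sqrt{MN}/c$ in $\mathbb C^p$, where $p=M|\mathcal I|$. Bounding the density by $(\pi\rho g_0^2)^{-p}$, this event has probability at most
\[
\frac1{p!}\Big(\frac{MN}{c^2\rho g_0^2}\Big)^p\le\Big(\frac3{c^2\epsilon\rho g_0^2}\Big)^p .
\]
For all sufficiently small $\sigma_w$, this is at most $3^{-N}$. There are at most $2^N$ sets $\mathcal B$. Hence w.h.p.\ $|\mathcal A\setminus\hat{\mathcal A}|<3\epsilon N$, and so $|\hat{\mathcal A}\setminus\mathcal A|\le5\epsilon N$.

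\subsubsection{The estimate is close to least squares}
Let $\mathcal C=\mathcal A\cup\hat{\mathcal A}$, which has at most $\delta'N$ elements, and let $\mb E=\hat{\mb X}-\mb X^\circ$. The residual of $\mb X^\circ$ is $\bm\Pi^\perp_{\mathcal A}\mb W'$. Optimality of $\hat{\mb X}$ gives $\|\bm\Pi^\perp_{\mathcal A}\mb W'-\mb V\mb E\|_F\le\|\bm\Pi^\perp_{\mathcal A}\mb W'\|_F$. Expanding the square and using $\bm\Pi_{\mathcal C}\mb V\mb E=\mb V\mb E$, we obtain
\[
c\|\mb E\|_F\le\|\mb V\mb E\|_F\le2\|(\bm\Pi_{\mathcal C}-\bm\Pi_{\mathcal A})\mb W'\|_F .
\]
Given $(\mb V,\mathcal A)$, there are at most $\exp(Nh_b(5\epsilon))$ candidates for $\mathcal C$, where $h_b$ is the binary entropy. For each candidate, the square of the last norm has the law of $\Gamma_p$ with $p\le5\epsilon MN$. Since $\Pr(\Gamma_p>t)\le2^p\exp(-t/2)$, a union bound shows that w.h.p.
\begin{equation}\label{eq.E}
\|\mb E\|_F^2\le\epsilon'N,\qquad\epsilon'\triangleq8\big(5\epsilon M+h_b(5\epsilon)\big)/c^2 .
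\end{equation}
The constant $c$ does not depend on $\epsilon$, so $\epsilon'\to0$ as $\epsilon\to0$.

\subsubsection{The test}
When $|\mathcal A|\le k$, we have $\bm\zeta=\mb q\,\mb O\mb W$ with $\mb q=\alpha^{-1}[1,\,-\bar\alpha\bm\xi_{\mathcal A}\mb V_{\mathcal A}^+]$. This is the shortest row vector with $\mb q\mb O\mb u_n=1$ and $\mb q\mb O\mb U_{\mathcal A}=\mb 0$. So $\|\mb q\|^{-2}$ is the squared distance from $\mb u_n$ to the column span of $\mb U_{\mathcal A}$.

Given the columns $\mathcal A$ of the full Haar matrix, its column $n$ is uniform on the unit sphere of their orthogonal complement, which has dimension $N-|\mathcal A|$. That complement contains the subspace $\operatorname{span}(\mb U_{\mathcal A})^\perp\times\{\mb 0\}$, of dimension $L-|\mathcal A|$. Thus $\|\mb q\|^{-2}\sim\mathrm{Beta}(L-|\mathcal A|,N-L)$, which converges to $(\delta-\lambda)/(1-\lambda)=\delta\eta_0$. Given $a_n$ and $g_n$, it follows that
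\[
\delta\eta_0\|\mb x_n+\bm\zeta\|^2\ \text{ converges in law to }\ (1+a_n\theta\eta_0g_n^2/\sigma_w^2)\,\Gamma_M .
\]

Fix $\omega>0$, choose $\epsilon$ so that $\epsilon'\le\omega^2/4$, and put $\Lambda=\log\sigma_w^{-2}$. Declare $n$ active if $\delta\eta_0\|\mb z\|^2>(1+2\omega)^2M\Lambda$. By \eqref{eq.E} and Lemma~\ref{L1} with $t=(M+1)\Lambda$, we have $\delta\eta_0\|\bm\zeta'\|^2\le\omega^2M\Lambda$ outside an event of limiting probability at most $M\sigma_w^{2M+2}$. Apart from this event, the limiting probability of false alarm is at most $\Pr(\Gamma_M>(1+\omega)^2M\Lambda)=o(\sigma_w^{2M})$. Since $\Pr(\Gamma_M\le x)\le x^M/M!$, the limiting probability of missed detection is at most
\[
\frac1{M!}\,\E\Big[\Big(\frac{(1+3\omega)^2M\Lambda\sigma_w^2}{\theta\eta_0G^2}\Big)^M\Big].
\]
Let $\sigma_w\to0$, and then $\omega\to0$ and $\theta\to1$. This attains $C_{\rm stat}$.

\subsubsection{Fading-dependent pilots}
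Multiply the optimal profile $\eta_\nu$ by $\theta'<1$, and round it up to a multiple of $1/J$. For large $J$, the resulting profile $\eta$ takes finitely many values $\eta_j\in(0,1)$ and satisfies $\E[e_\infty(\eta(G))]<\delta$. Its cost in \eqref{eq.opt} is at most $(\theta')^{-M}C_{\rm exact}$.

Give the $N_j$ devices with $\eta(g_n)=\eta_j$ their own subspace of dimension $\lfloor e_\infty(\eta_j)N_j\rfloor$. W.h.p.\ these subspaces fit orthogonally into $\mathbb C^L$. Given the class memberships, the coefficients within a class are i.i.d. The result just proved applies to each class of positive probability, with $\delta$ replaced by $e_\infty(\eta_j)\in(\lambda,1)$ and hence $\eta_0$ by $\eta_j$. Averaging over the classes gives the constant $\E[(G^2\eta(G))^{-M}]$. Let $\theta'\to1$.

\subsection{Proof of Proposition~\ref{P5} and of \eqref{eq.amp}}\label{A6}
The constant profile $\eta_0$ is feasible in \eqref{eq.opt}, and every profile is at most one. Hence $1\le\mathcal G\le1/\eta_0$. If $\mathcal G=1$, uniqueness forces $\eta_\nu(G)=\eta_0<1$ almost surely. The stationarity condition for \eqref{eq.lag} then determines $G$.

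Put $Z=G^{-2}$, $p=M/(M+1)$ and $\bar\eta=\eta_0\delta/\lambda$. Since $e_\infty(\eta)\ge\lambda+\lambda(1-\lambda)\eta$, every feasible profile has $\E[\eta]\le\bar\eta$. H\"older's inequality gives $\|Z\|_p\le\|Z/\eta\|_M\,\E[\eta]$, so $\bar\eta\,C_{\rm exact}^{1/M}\ge\|Z\|_p$. Conversely, let $\chi=\min(Z^p,K)$ and $\theta<1$. The profile $\theta\bar\eta\chi/\E[\chi]$ is feasible for $\delta$ close to $\lambda$, so $\bar\eta\,C_{\rm exact}^{1/M}\le\|Z/\chi\|_M\E[\chi]/\theta$. By dominated convergence this tends to $\|Z\|_p$ as $K\to\infty$ and $\theta\to1$. As $\bar\eta/\eta_0\to1$, \eqref{eq.gain} follows.

For the limit in $M$, choose $g_0,\eta_1>0$ so small that the profile equal to $1$ for $g<g_0$ and to $\eta_1$ otherwise is feasible. Then $\E[Z^M]\le C_{\rm exact}\le\E[Z^M]+(g_0^2\eta_1)^{-M}$. If $Z$ is unbounded, then $\|Z\|_M\to\infty$, so the last term is negligible and $\mathcal G\to1/\eta_0$.

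It remains to check \eqref{eq.amp}. In \cite{CSY}, $\mathrm{MSE}(\tau)$ is the per-antenna minimum MSE for estimating $aG\mb f$ from $\tilde{\mb x}=aG\mb f+\tau\mb v$, where $\mb v\sim\mathcal{CN}(\mb 0,\mb I_M)$, with or without knowledge of $G$. In both cases $\mathrm{MSE}(\tau)/\tau^2\to\lambda$ as $\tau\to0$, a fact of the type studied in \cite{WVdim}. For the lower bound, reveal $a$ and $G$ to get $\mathrm{MSE}(\tau)/\tau^2\ge\lambda\E[G^2/(G^2+\tau^2)]$. For the upper bound, use the estimate $\tilde{\mb x}\mb 1\{\|\tilde{\mb x}\|>K\tau\}$, whose error has norm at most $\tau(K+\|\mb v\|)$. By dominated convergence, its MSE divided by $\tau^2$ tends to $\lambda+(1-\lambda)\E[\|\mb v\|^2\mb 1\{\|\mb v\|>K\}]/M$, and we let $K\to\infty$.

A fixed point that tends to zero therefore satisfies $\tau^2\sim\sigma_w^2/(1-\lambda/\delta)$. The smallest detection error in the scalar channel is asymptotic to $\varphi(\tau^2)\E[G^{-2M}]$. The lower bound follows from \eqref{eq.rlow} and Fatou's lemma. The upper bound follows by comparing $\|\tilde{\mb x}\|^2$ with the common threshold $(1+\omega)M\tau^2\log\tau^{-2}$, as in Appendix~\ref{A5}. This gives \eqref{eq.amp}.

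\begin{thebibliography}{99}
\bibitem{CSY} Z. Chen, F. Sohrabi, and W. Yu, ``Sparse activity detection for massive connectivity,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018, arXiv:1801.05873.
\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Nat. Acad. Sci.}, vol.~106, 2009.
\bibitem{LiuYu} L. Liu and W. Yu, ``Massive connectivity with massive MIMO---Part I: Device activity detection and channel estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018, arXiv:1706.06438.
\bibitem{Fengler} A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, ``Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021, arXiv:1910.11266.
\bibitem{CSY21} Z. Chen, F. Sohrabi, and W. Yu, ``Sparse activity detection in multi-cell massive MIMO exploiting channel large-scale fading,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021, arXiv:2103.00782.
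\bibitem{Senel} K. Senel and E. G. Larsson, ``Grant-free massive MTC-enabled massive MIMO: A compressive sensing approach,'' \emph{IEEE Trans. Commun.}, vol.~66, 2018, arXiv:1806.10061.
\bibitem{XChen} X. Chen, A. Liu, W. Yu, H. V. Cheng, K. Shen, and M.-J. Zhao, ``Distributed pilot design for massive connectivity in cellular networks,'' in \emph{Proc. IEEE GLOBECOM}, 2019.
\bibitem{NYYu} N. Y. Yu, ``Design of non-orthogonal sequences using a two-stage genetic algorithm for grant-free massive connectivity,'' arXiv:2108.00361, 2021.
\bibitem{CCG} X. Chen, T.-Y. Chen, and D. Guo, ``Capacity of Gaussian many-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017, arXiv:1607.01048.
\bibitem{VAT} P. Viswanath, V. Anantharam, and D. N. C. Tse, ``Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
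\bibitem{TH} D. N. C. Tse and S. V. Hanly, ``Linear multiuser receivers: Effective interference, effective bandwidth and user capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{HZ} M. Haikin and R. Zamir, ``Analog coding of a source with erasures,'' in \emph{Proc. IEEE ISIT}, 2016, arXiv:1602.03498.
\bibitem{HGMZ} M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, ``Asymptotic frame theory for analog coding,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~18, no.~4, pp.~526--645, 2021.
\bibitem{Wachter} K. W. Wachter, ``The limiting empirical measure of multiple discriminant ratios,'' \emph{Ann. Statist.}, vol.~8, pp.~937--957, 1980.
\bibitem{HZG} M. Haikin, R. Zamir, and M. Gavish, ``Frame moments and Welch bound with erasures,'' arXiv:1801.04548, 2018.
\bibitem{Debbah} M. Debbah, W. Hachem, P. Loubaton, and M. de Courville, ``MMSE analysis of certain large isometric random precoded systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
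\bibitem{TCVS} A. M. Tulino, G. Caire, S. Verd\'u, and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{WV} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Welch} L. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, pp.~397--399, 1974.
\bibitem{KM} S. B. Korada and N. Macris, ``Tight bounds on the capacity of binary input random CDMA systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010, arXiv:0803.1454.
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{WVdim} Y. Wu and S. Verd\'u, ``MMSE dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\end{thebibliography}
\end{document}
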